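# Projected Averaging and a Quadratic Limit in Nonstationary Laws of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermoliev and Norkin track a path dependent mean by recursive averaging, projecting at each step on a convex set known to contain the mean. We determine how much such a nonlinearity can gain. The noise is standard Gaussian, the mean moves by at most $\delta$ per step in a convex subset of the unit ball containing the origin, and the error is the asymptotic worst-case root mean square error of the iterate. Arbitrary nonrandom step sizes in $[0,1]$, projection sets and convex penalties are allowed.

The gain is at most quadratic. If such a recursion has error below $\varepsilon\le1$ at drift $\delta$, then a linear one has error at most $10\varepsilon$ at drift $\varepsilon^5\delta^2/73$. The exponent of $\delta$ is sharp. The best error of these recursions is found, up to absolute constants, for all sets invariant under permutations and sign changes, and for the nuclear norm ball.

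## Contents

1. Introduction
2. Limits of Projected Averaging
3. Applications
4. Proofs

## 1 Introduction

Monte Carlo optimization often requires an estimate of a moving expectation $z^k\in R^n$, such as the gradient at the current decision, from observations
$$\zeta^k=z^k+\xi^k,\quad k=1,2,\ldots.$$
When $z^k$ is known to lie in a convex set $Z$, Ermoliev and Norkin [10] use the estimator
$$x^k=\Pi_Z\big((1-\sigma_k)x^{k-1}+\sigma_k\zeta^k\big),\quad x^0=0,\tag{1}$$
where $\Pi_Z$ is the orthogonal projection. Their nonstationary law of large numbers gives $x^k-z^k\to0$ a.s., under moment and step size conditions, when the drift $z^{k+1}-z^k$ is $o(\sigma_k)$.

The projection is the only nonlinear part of (1), and it is there to exploit the information $z^k\in Z$. Yet $Z$ plays no role in the condition on the drift. How much faster can the mean be allowed to move because of the projection? Would another set, or a penalty, do better?

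To make these questions quantitative, we use the following model throughout. The Euclidean norm is $|\cdot|$, and $\|X\|=(\mathbf E|X|^2)^{1/2}$. The vectors $\xi^k$ are independent $N(0,I)$. The set $Z$ is closed and convex, contains $0$, and lies in the unit Euclidean ball. For $0<\delta\le1$, a path is *admissible* if $z^k$ is a measurable function of $\xi^1,\ldots,\xi^{k-1}$, $z^k\in Z$, and $|z^{k+1}-z^k|\le\delta$. The *error* of an estimator at drift $\delta$ is
$$\limsup_{k\to\infty}\ \sup_{\text{admissible paths}}\|x^k-z^k\|.$$
Let $w=\mathbf E\sup_{z\in Z}\langle\xi^1,z\rangle$ be the Gaussian width of $Z$. Two standard estimates serve as benchmarks.

**Theorem 1.1** (see, for instance, [6]). *With a constant step $\sigma$, and projection on any closed convex set containing $Z$, estimator (1) has error at most $(\delta^2/\sigma^2+n\sigma)^{1/2}$. For $\sigma=(\delta^2/n)^{1/3}$ this equals $\sqrt2(n\delta)^{1/3}$.*

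**Theorem 1.2** (the usual bound for constrained least squares). *Average with a constant step $\sigma$ and no projection, and report the projection of the average on $Z$ without feeding it back. The error is at most $\delta/\sigma+(2w\sqrt\sigma)^{1/2}$.*

At a fixed accuracy, the first bound permits drift of order $1/n$. The second permits drift of order $1/w^2$ when $w\ge1$, which is $1/\log n$ for the $\ell_1$ ball. We show that recursions of type (1) cannot close this gap, whatever sets or convex penalties they use. They can reach the geometric mean $1/(w\sqrt n)$ of the two drifts, and on the nuclear norm ball they reach no further.

The closest earlier lower bounds concern other classes of procedures. Linear estimators in the static Gaussian model are treated in [7, 8]. Levy and Duchi [12] show that gradient methods of linear type are far from optimal on $\ell_p$ balls with $p<2$, but their updates contain no projection. Celentano and Montanari [5] find barriers for general convex penalties in batch regression. The recent tracking lower bounds in [11] are scalar.

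Xiao [13] observed that regularizing every gradient step exploits sparsity less effectively than regularizing an average. A related conflict between shrinkage and spread occurs for the Laplace prior [4]. Our lower bounds cover all convex penalties, including nonseparable and time-varying ones, and they use no small-step approximation.

Section 2 states the results, Section 3 applies them to particular sets, and Section 4 contains the proofs.

## 2 Limits of Projected Averaging

A *convex recursion* is an estimator
$$x^k=T_k(\tilde x^k),\qquad \tilde x^k=(1-\sigma_k)x^{k-1}+\sigma_k\zeta^k,\qquad x^0=0,\tag{2}$$
where the numbers $\sigma_k\in[0,1]$ and the maps $T_k:R^n\to R^n$ are nonrandom, and
$$|T_kx-T_ky|^2\le\langle T_kx-T_ky,\,x-y\rangle\quad\text{for all }x,y.\tag{3}$$
Condition (3) is firm nonexpansiveness. It holds for projections on closed convex sets, for proximal maps of closed proper convex functions, and for convex combinations of these [1]. The steps and maps may be tuned to $Z$ and $\delta$.

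Let $\mathcal E(Z,\delta)$ be the infimum of the errors of all convex recursions. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

The first theorem says that a convex recursion can succeed only on a set that is almost flat.

**Theorem 2.1** *If $\mathcal E(Z,\delta)<\varepsilon$, there is a linear subspace $S$ such that*
$$\dim S\le\left\lceil\frac{72}{\varepsilon^2\delta^2}\right\rceil,\qquad \sup_{z\in Z}\operatorname{dist}(z,S)\le8\varepsilon.$$

**Corollary 2.1** *If $\mathcal E(Z,\delta)<\varepsilon\le1$, the linear recursion with $T_k=\Pi_S$ and $\sigma_k=\varepsilon^4\delta^2/73$ has error at most $10\varepsilon$ at drift $\varepsilon^5\delta^2/73$.*

The power of $\delta$ cannot be improved in either statement (Example 3.2).

**Remark 2.1** Some restriction on adaptivity is necessary, since a data dependent $T_k$ could be the constant map to any desired estimate. Our lower bounds do not cover data dependent steps, which [10] permits. They also do not cover further processing of the iterates.

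The next theorem shows that the geometric mean is reached by performing only a fraction of each projection.

**Theorem 2.2** *For every $Z$,*
$$\mathcal E(Z,\delta)\le4(\delta w\sqrt n)^{1/4}.$$
*If $\gamma=\delta\sqrt n/w\le1$, this bound holds for $T_k=(1-\gamma)I+\gamma\Pi_Z$ and $\sigma_k^2=\delta\sqrt{\gamma/n}$.*

For symmetric sets the best error can be computed. Put
$$B(\tau)=\max_{z\in Z}\sum_{i=1}^n\min(z_i^2,\tau^2),$$
and let $S_\theta$ be soft thresholding, $(S_\theta x)_i=\operatorname{sign}(x_i)(|x_i|-\theta)_+$.

**Theorem 2.3** *If $Z$ is invariant under permutations and sign changes of the coordinates, then*
$$\mathcal E(Z,\delta)^2\asymp\inf_{\tau>0}\left\{\frac{\delta\sqrt n}{\tau}+B(\tau)\right\}.\tag{4}$$
*For $\tau\le1$ the upper bound is given by $T_k=S_{\sigma\tau}$ with the constant step $\sigma=(\delta\tau/\sqrt n)^{1/2}$. For $\tau>1$ it is given by $T_k=0$.*

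The thresholding recursion is well known [9]. The theorem shows that on these sets no convex recursion improves on it, or on the zero estimator, by more than a constant factor. On the $\ell_1$ ball the optimum is also attained by the original procedure (1), with a suitably enlarged ball.

**Theorem 2.4** *Let $Z=\{z:|z|_1\le1\}$. There are $\rho\ge1$ and a constant step for which (1), with $\Pi_{\rho Z}$ in place of $\Pi_Z$, has error at most*
$$C\min\{1,\ (\delta\sqrt n)^{1/4},\ (n\delta)^{1/3}\}.$$

The lower bound in (4) comes from the following general statement.

**Theorem 2.5** *Let $a_1,\ldots,a_s>0$, $a=\max_i a_i$ and $b=(\sum_i a_i^2)^{1/2}$. Suppose there is a random orthonormal system $f_1,\ldots,f_s$ such that all points $\sum_i\pm a_if_i$ lie in $Z$, and*
$$\mathbf E\sum_i a_i^2f_if_i^\top=\frac{b^2}{n}I.\tag{5}$$
*If $b\le1/50$ and $ab^2\le\delta\sqrt n/100$, then $\mathcal E(Z,\delta)\ge b/10$.*

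## 3 Applications

**Example 3.1 Approximately sparse means.** Let $Z$ be the unit $\ell_p$ ball, $1\le p<2$. Then
$$B(\tau)\asymp\min(1,\tau^{2-p},n\tau^2).$$
The upper estimate is immediate. For the lower one with $\tau\le1$, take $\min(n,\lfloor\tau^{-p}\rfloor)$ coordinates equal to $\tau$. Theorem 2.3 gives
$$\mathcal E(Z,\delta)\asymp\min\left\{1,\ (\delta\sqrt n)^{\frac{2-p}{6-2p}},\ (n\delta)^{1/3}\right\}.$$
In particular, Theorem 2.4 is optimal. If $p=1$ and $n^{-1/2}\le\delta=o(1/\log n)$, every convex recursion has error at least $c$, while the error in Theorem 1.2 tends to zero for a suitable step.

**Example 3.2 Sharpness of the quadratic law.** Let $Z$ be the $\ell_1$ ball and fix $\varepsilon<1/40$. By Theorem 2.4, projected averaging has error below $\varepsilon$ at drift $\delta=c\varepsilon^4/\sqrt n$. For the coordinate vectors $e_i$ we have $\sum_i\operatorname{dist}(e_i,S)^2=n-\dim S$. Hence any subspace within $8\varepsilon$ of all points of $Z$ has dimension at least $n/2$, which is of order $\delta^{-2}$.

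Now take any estimator that is affine in the observations, with nonrandom coefficients, and has error below $1/4$ at drift $\delta'$. At a sufficiently late time, let $A_1,\ldots,A_K$ be the matrices applied to the last $K=\lceil1/\delta'\rceil$ observations. Put $A=\sum_l(l/K)A_l$. Comparing the zero path with the path that ends with the values $(l/K)e_i$ gives $|Ae_i-e_i|\le1/2$. The variance of the estimator on the zero path is at least $\sum_l|A_l|_F^2$, where $|\cdot|_F$ is the Frobenius norm. Therefore
$$n/4\le|A|_F^2\le K\sum_l|A_l|_F^2\le K/16.$$
Thus $\delta'\le1/(2n)$, which is of order $\delta^2$.

**Example 3.3 Moment matrices.** Risk functions may depend on a matrix of expectations (compare [10, Example 3.5]). Let $Z$ be the unit nuclear norm ball of $d\times d$ matrices, so that $n=d^2$ and $w\le2\sqrt d$. Then
$$\mathcal E(Z,\delta)\asymp\min\{1,\ (\delta d^{3/2})^{1/4},\ (\delta d^2)^{1/3}\}.\tag{6}$$
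The upper bound follows from Theorems 1.1 and 2.2 and the zero estimator.

For the lower bound, let $b$ be a small constant times the right side of (6), and put $r=\min(d,\lfloor b^{-2}\rfloor)$. Take as $f_i$ the matrix units in $r$ uniformly chosen rows, with $a_i=b/\sqrt{rd}$. Then (5) holds. Each matrix $\sum\pm a_if_i$ has rank at most $r$, so its nuclear norm is at most $b\sqrt r\le1$. Finally, $a\le\max(b/d,\sqrt2b^2/\sqrt d)$, so Theorem 2.5 applies.

At a fixed small accuracy, the largest drift for convex recursions is therefore of order $d^{-3/2}$. Theorems 1.1 and 1.2 permit $d^{-2}$ and $d^{-1}$, respectively.

**Example 3.4 Averaging of gradients.** In [10, Example 3.4], $z^k$ is the gradient of an objective $F$ at the current decision. Suppose $F$ is 1-Lipschitz in the maximum norm, $\nabla F$ is 1-Lipschitz in the Euclidean norm, and the gradient noise is standard Gaussian. Then $|z^k|_1\le1$, and the drift is at most the length of the optimization step.

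For accuracy $\varepsilon\le1$, Theorem 1.1 permits steps of length $c\varepsilon^3/n$. Projection on the enlarged ball permits steps of length $c\varepsilon^4/\sqrt n$. The decisions may depend arbitrarily on past observations.

## 4 Proofs

Put $z^0=z^1$. By convexity of the square, for every $x$ and $0<\sigma\le1$,
$$(1-\sigma)^2|x-z^k|^2\le(1-\sigma)|x-z^{k-1}|^2+\delta^2/\sigma.\tag{7}$$
Hence, for a constant step,
$$\|\tilde x^k-z^k\|^2\le(1-\sigma)\|x^{k-1}-z^{k-1}\|^2+\delta^2/\sigma+n\sigma^2.\tag{8}$$
This gives Theorem 1.1.

For Theorem 1.2, write the unprojected average as $\bar z+\eta$. Here $\bar z\in Z$ is within $\delta/\sigma+(1-\sigma)^k$ of $z^k$, and $\eta$ is an isotropic Gaussian vector with coordinate variance at most $\sigma$. The projection $p$ satisfies $|p-\bar z|^2\le\langle\eta,p-\bar z\rangle$, and the right side has expectation at most $2w\sqrt\sigma$.

**Comparison of trajectories.** The following construction is used in Theorems 2.1 and 2.5. Fix a convex recursion with error below $\varepsilon$. Choose $k_0$ such that $\|x^k-z^k\|\le\varepsilon$ for all $k>k_0$ and all admissible paths. Let the mean be zero up to time $k_0$, and relabel the next $K$ times as $1,\ldots,K$.

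For an input $u=(u^1,\ldots,u^K)$, not necessarily admissible, let $x^k(u)$ be the state produced by the observations $u^l+\xi^l$. All inputs share the same noise and the same state at the new time $0$. Put $y^k=x^k(0)$, so that $\|y^k\|\le\varepsilon$. Define
$$\pi_{lk}=\prod_{i=l+1}^k(1-\sigma_i),\qquad\lambda_{lk}=\sigma_l\pi_{lk},\qquad\lambda_l=\lambda_{lK},\qquad M_k=\sum_{l=1}^k\lambda_{lk}\,\mathbf E\,y^l(y^l)^\top.$$
Then $\sum_l\lambda_{lk}\le1$ and $\operatorname{tr}M_k\le\varepsilon^2$.

For two inputs $u,v$ put $d^k=u^k-v^k$ and $D^k=x^k(u)-x^k(v)$. By (3),
$$|D^k|^2\le\langle D^k,(1-\sigma_k)D^{k-1}+\sigma_kd^k\rangle.$$
Consequently,
$$|D^k|\le(1-\sigma_k)|D^{k-1}|+\sigma_k|d^k|,\tag{9}$$
and also
$$(1+\sigma_k)|D^k|^2\le(1-\sigma_k)|D^{k-1}|^2+2\sigma_k\langle d^k,D^k\rangle.$$
Iterating the last inequality from $D^0=0$ gives
$$|D^k|^2+\sum_{l\le k}\lambda_{lk}|D^l|^2\le2\sum_{l\le k}\lambda_{lk}\langle d^l,D^l\rangle.\tag{10}$$

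Split $\{1,\ldots,k\}$ into consecutive intervals $I_1,\ldots,I_J$ with right ends $r_j$. Let $u_j$ equal $u$ on $I_j$ and zero elsewhere. For $l\in I_j$ put $\Delta^l=x^l(u_j)-y^l$.

The inputs $u_j+\cdots+u_J$ and $u_{j+1}+\cdots+u_J$ agree after time $r_j$. Up to that time they coincide with $u_j$ and $0$, respectively. By (9), their states at time $k$ differ by at most $\pi_{r_jk}|\Delta^{r_j}|$. Sum over $j$ and apply (10) to $u_j$ and $0$ at time $r_j$. This gives
$$\|x^k(u)-y^k\|\le\sum_{j=1}^J\Big(2\pi_{r_jk}\sum_{l\in I_j}\lambda_{lk}\,\mathbf E\langle u^l,\Delta^l\rangle\Big)^{1/2}.\tag{11}$$
The input in (11) may be random and bounded.

**Remark 4.1** Switching on the input one interval at a time is a hybrid argument, of the kind used in [2] for the quadratic limit on quantum search. We combine it with the classical Hammersley–Chapman–Robbins change of measure in Theorem 2.1, and with Assouad's random signs in Theorem 2.5.

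**Proof of Theorem 2.1.** Take $K=\lceil1/\delta\rceil\le2/\delta$ and $N=\lceil72/(\varepsilon\delta)^2\rceil\ge18K^2/\varepsilon^2$. We may assume $N<n$.

We first show that the recursion hardly responds to a constant unit input orthogonal to a certain subspace. Let $|h|=1$, and apply (11) to the constant input $h$ with one-point intervals. The state $x^l(u_l)$ is obtained from $y^l$ by shifting $\xi^l$ by $h$. The likelihood ratio $L=\exp(\langle h,\xi^l\rangle-1/2)$ of this shift has variance $e-1$. Thus
$$\mathbf E\langle h,\Delta^l\rangle=\mathbf E\big[(L-1)\langle h,y^l\rangle\big]\le\tfrac32\|\langle h,y^l\rangle\|.$$
Using the Cauchy–Schwarz inequality twice in (11), we obtain
$$\|x^k(h)-y^k\|^2\le3K\sum_l\lambda_{lk}\|\langle h,y^l\rangle\|\le3K\langle h,M_kh\rangle^{1/2}.$$

The matrix $M=M_K+\sum_k\lambda_kM_k$ is positive semidefinite and has trace at most $2\varepsilon^2$. Let $S$ be spanned by its $N$ leading eigenvectors. For a unit vector $h\perp S$ we have $\langle h,Mh\rangle\le2\varepsilon^2/N$, and therefore
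$$\|x^K(h)-y^K\|^4+\sum_k\lambda_k\|x^k(h)-y^k\|^4\le18K^2\varepsilon^2/N\le\varepsilon^4.$$
Hölder's inequality and $\|y^k\|\le\varepsilon$ now give
$$\|x^K(h)\|\le2\varepsilon,\qquad\sum_k\lambda_k\|x^k(h)\|\le2\varepsilon.\tag{12}$$

Next we compare $h$ with an input that the recursion must follow. Fix $z\in Z$ and put $t_k=k/K$. The input $u^k=t_kz$ is admissible. Write
$$D^k=x^k(u)-x^k(h)=t_kz+R^k.$$
By (12), $\|R^K\|\le3\varepsilon$ and $\sum_k\lambda_k\|R^k\|\le3\varepsilon$. Inequality (10) yields
$$
\begin{aligned}
2\sum_k\lambda_k\langle h,D^k\rangle
&\le\sum_k\lambda_k\big(2\langle t_kz,D^k\rangle-|D^k|^2\big)-|D^K|^2\\
&\le|z|^2-|z+R^K|^2\le2|R^K|.
\end{aligned}
$$
Put $\beta=\sum_k\lambda_kt_k\le1$. Taking expectations gives $\beta\langle h,z\rangle\le6\varepsilon$. On the other hand, (9) gives
$$|z|-2\varepsilon\le\|x^K(u)-y^K\|\le\beta|z|.$$
Hence $\langle h,z\rangle\le6\varepsilon+(1-\beta)|z|\le8\varepsilon$. This holds for every unit $h\perp S$, so $\operatorname{dist}(z,S)\le8\varepsilon$. $\square$

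**Proof of Corollary 2.1.** Here $\dim S\le73/(\varepsilon\delta)^2$, and the new drift equals $\varepsilon\sigma$. Inequality (8), applied in $S$, shows that the linear recursion tracks $\Pi_Sz^k$ with error at most $\sqrt2\varepsilon$. It remains to add $|z^k-\Pi_Sz^k|\le8\varepsilon$. $\square$

**Proof of Theorem 2.2.** Put $R=\max_{z\in Z}|z|$. Since $0\in Z$, we have $w\ge R/\sqrt{2\pi}$. If $\delta\sqrt n>w$, the zero estimator has error $R\le\sqrt R\le2(\delta w\sqrt n)^{1/4}$.

Otherwise use the stated $\gamma$ and $\sigma$. Define
$$\eta^0=0,\qquad\eta^k=(1-\sigma)(1-\gamma)\eta^{k-1}+\sigma\xi^k.$$
This is an isotropic Gaussian vector with coordinate variance at most $\sigma^2/\gamma$. Put
$$p^k=\Pi_Z\tilde x^k,\qquad u^k=\tilde x^k-\eta^k,\qquad v^k=x^k-(1-\gamma)\eta^k.$$
Then
$$u^k=(1-\sigma)v^{k-1}+\sigma z^k,\qquad v^k=(1-\gamma)u^k+\gamma p^k.$$
Omitting the index $k$, the projection inequality reads $\langle p-u,p-z\rangle\le\langle\eta,p-z\rangle$. Hence
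$$
\begin{aligned}
|v-z|^2&=|u-z|^2+2\gamma\langle p-u,p-z\rangle-(2\gamma-\gamma^2)|p-u|^2\\
&\le|u-z|^2+2\gamma\langle\eta,p-z\rangle.
\end{aligned}
$$
Both $p$ and $z$ lie in $Z$, so $\mathbf E\langle\eta,p-z\rangle\le2w\sigma/\sqrt\gamma$. By (7),
$$\|v^k-z^k\|^2\le(1-\sigma)\|v^{k-1}-z^{k-1}\|^2+\delta^2/\sigma+4\sigma w\sqrt\gamma.$$
The error of $x^k$ is therefore at most
$$\delta/\sigma+2\gamma^{1/4}w^{1/2}+\sigma\sqrt{n/\gamma}=4(\delta w\sqrt n)^{1/4}.\qquad\square$$

**Proof of Theorem 2.3.** Denote the right side of (4) by $\Phi$. Letting $\tau\to\infty$ shows that $\Phi\le1$.

*Lower bound.* Let $\mathcal E(Z,\delta)<\varepsilon$. We must show that $\Phi\le C\varepsilon^2$, and may assume $\varepsilon\le1/500$. Put $b=10\varepsilon$ and $\tau=\delta\sqrt n/(100b^2)$.

Suppose $B(\tau)\ge b^2$, with the maximum attained at $z$. Scale down the nonzero numbers $\min(|z_i|,\tau)$ to obtain $a_i\le\tau$ with $\sum a_i^2=b^2$. Let $f_i$ be coordinate vectors under a uniform random permutation. Then (5) holds, and all points $\sum\pm a_if_i$ lie in $Z$ by symmetry and convexity. Theorem 2.5 gives $\mathcal E(Z,\delta)\ge\varepsilon$, a contradiction. Thus $B(\tau)<b^2$ and $\Phi\le101b^2$.

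*Upper bound.* For $\tau>1$, the zero estimator has squared error $B(\tau)$. Let $\tau\le1$. With Theorem 2.4 in view, consider $x^l=S_{\theta_l}(\tilde x^l)$ with a constant step and arbitrary random thresholds $\theta_l\ge0$. Fix $k$, put $\omega_l=\sigma(1-\sigma)^{k-l}$, and define
$$A_i=\sum_{l\le k}\omega_l|z_i^l-z_i^k|+(1-\sigma)^k|z_i^k|,\qquad G_i=\sum_{l\le k}\omega_l\xi_i^l,\qquad\Lambda=\sum_{l\le k}(1-\sigma)^{k-l}\theta_l,$$
$$Q_i^\pm=\max_{0\le j\le k}\sum_{l=j+1}^k(\pm\sigma\xi_i^l-\theta_l),\qquad Q_i=\max(Q_i^+,Q_i^-).$$
The triangle inequality gives $|A|\le\delta/\sigma+(1-\sigma)^k$. Each $G_i$ is centered Gaussian with variance at most $\sigma$.

Thresholding at time $l$ moves a coordinate by at most $\theta_l$, so
$$|x_i^k-z_i^k|\le A_i+|G_i|+\Lambda.\tag{13}$$
For a second bound, let $\alpha^0=0$, $\alpha^l=(1-\sigma)\alpha^{l-1}+\sigma|z_i^l|$, and $q^l=(x_i^l-\alpha^l)_+$. If $x_i^l>0$, then $x_i^l=\tilde x_i^l-\theta_l$. Otherwise $q^l=0$. In both cases we get Lindley's queueing inequality
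$$q^l\le(q^{l-1}+\sigma\xi_i^l-\theta_l)_+,$$
whence $q^k\le Q_i^+$. The same argument applies to $-x_i^l$. Since $\alpha^k\le|z_i^k|+A_i$,
$$|x_i^k-z_i^k|\le2|z_i^k|+A_i+Q_i.\tag{14}$$
Combine (13) and (14), using $|G_i|\le\tau+G_i^2/(4\tau)$:
$$|x_i^k-z_i^k|\le A_i+Q_i+G_i^2/(4\tau)+\min(2|z_i^k|,\tau+\Lambda).$$
As $\mathbf EG_i^4\le3\sigma^2$, it follows that
$$\|x^k-z^k\|\le\frac\delta\sigma+(1-\sigma)^k+\|Q\|+\frac{\sigma\sqrt n}\tau+\Big(\mathbf E\sum_i\min(2|z_i^k|,\tau+\Lambda)^2\Big)^{1/2}.\tag{15}$$

Now take $\theta_l=\sigma\tau$. Then $\Lambda\le\tau$, and the last term of (15) is at most $2\sqrt{B(\tau)}$. Since $\mathbf E\exp(2\tau\xi_i^l-2\tau^2)=1$, the maximal inequality for nonnegative martingales, applied in reversed time, gives $\mathbf P(Q_i^\pm>r)\le e^{-2\tau r/\sigma}$. Thus $\|Q\|\le\sigma\sqrt n/\tau$. With the stated $\sigma$, the error is at most $3(\delta\sqrt n/\tau)^{1/2}+2\sqrt{B(\tau)}$. $\square$

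**Proof of Theorem 2.4.** Put $\tau=(\delta\sqrt n)^{1/2}$, so that $(n\delta)^{1/3}=\sqrt\tau\,(n\tau)^{1/6}$. For $\rho=1$, Theorem 1.1 and the boundedness of $Z$ give error at most $\min(2,\sqrt2(n\delta)^{1/3})$. This suffices unless $101^2/n\le\tau\le1$.

In that range we must obtain error $C\sqrt\tau$. Take
$$\rho=\sqrt{n\tau}\ge101,\qquad\sigma=\tau\rho/n.$$
Then $\delta/\sigma=\sigma\sqrt n/\tau=\sqrt\tau$. Projection on $\rho Z$ is soft thresholding at a random level $\theta_l$, which vanishes unless $|x^l|_1=\rho$. So (15) applies, and we have to bound its last term and $\|Q\|$.

The correction $\nu^l=\tilde x^l-x^l$ satisfies $|\nu^l|_\infty\le\theta_l$ and $\langle\nu^l,x^l\rangle=\rho\theta_l$. Hence $\langle\nu^l,x^l-z^l\rangle\ge(\rho-1)\theta_l$, and
$$|x^l-z^l|^2+\rho\theta_l\le|\tilde x^l-z^l|^2.$$
Insert this in (8) and sum with weights $(1-\sigma)^{k-l}$. We obtain
$$\rho\,\mathbf E\Lambda\le(1-\sigma)^k+\delta^2/\sigma^2+n\sigma,$$
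so $\mathbf E\Lambda\le2\tau+(1-\sigma)^k$. Since $|z^k|_1\le1$, the square of the last term of (15) is at most $2(\tau+\mathbf E\Lambda)\le6\tau+2(1-\sigma)^k$.

To bound $Q$, we show that the thresholds cannot stay small for long. Put $m=\lceil100/\tau^2\rceil$. Then $\sigma m\le1$ and $\rho/n\le\sigma\sqrt m/10$. For an interval $I=\{j+1,\ldots,j+m\}$ let $g=m^{-1/2}\sum_{l\in I}\xi^l$. We have
$$\sigma\sqrt m\,g=x^{j+m}-x^j+\sigma\sum_{l\in I}(x^{l-1}-z^l)+\sum_{l\in I}\nu^l.$$
Taking $\ell_1$ norms gives $\sigma\sqrt m|g|_1\le4\rho+n\sum_{l\in I}\theta_l$. Therefore
$$\sum_{l\in I}(\sigma\xi_i^l-\theta_l)\le\sigma\sqrt m\,Y,\qquad Y=g_i-|g|_1/n+0.4.$$
The variable $Y$ is a 2-Lipschitz function of the standard Gaussian vector $g$, with mean $0.4-\sqrt{2/\pi}<-0.39$. An $L$-Lipschitz function $f$ of such a vector satisfies $\mathbf Ee^{t(f-\mathbf Ef)}\le e^{t^2L^2/2}$ [3, Theorem 5.5]. Thus $\mathbf Ee^{Y/10}\le e^{-0.019}<0.99$.

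Cut $\{1,\ldots,k\}$ backwards from $k$ into intervals of length $m$, the last possibly shorter. Let $Y_r$ be the variable $Y$ of the $r$-th full interval. Let $W_r$ be the maximum of $m^{-1/2}\sum\xi_i^l$ over the final segments of the $r$-th interval, including the empty one. Then
$$Q_i^+\le\sigma\sqrt m\,\max_r(Y_1+\cdots+Y_{r-1}+W_r).$$
The martingale maximal inequality gives $\mathbf P(W_r>t)\le e^{-t^2/2}$, so $\mathbf Ee^{W_r/10}\le C$. Variables from different intervals are independent. Hence
$$\mathbf E\exp\frac{Q_i^+}{10\sigma\sqrt m}\le C\sum_{r\ge1}0.99^{r-1}.$$
The same holds for $Q_i^-$. Consequently $\|Q\|\le C\sigma\sqrt{mn}\le C\sqrt\tau$, and (15) completes the proof. $\square$

**Proof of Theorem 2.5.** Suppose that some convex recursion has error below $\varepsilon=b/10$. Use the comparison of trajectories with $K=\lceil b/\delta\rceil$. By (5), we can fix a realization of $f_1,\ldots,f_s$ for which
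$$\sum_i a_i^2\langle f_i,M_Kf_i\rangle\le b^2\varepsilon^2/n.$$
Put $v_l=(\sum_i a_i^2\|\langle f_i,y^l\rangle\|^2)^{1/2}$. The Cauchy–Schwarz inequality gives
$$\sum_l\lambda_lv_l\le b\varepsilon/\sqrt n.\tag{16}$$

Let $h=\sum_i\chi_ia_if_i$, where the $\chi_i$ are independent uniform signs, independent of the noise. For every value of $h$, the input $u^l=t_lh$ with $t_l=l/K$ is admissible. Thus
$$\|x^K(u)-y^K\|\ge b-2\varepsilon=0.8\,b.\tag{17}$$
Put $m=\lfloor(50a)^{-2}\rfloor\ge1$, and split $\{1,\ldots,K\}$ into $J=\lceil K/m\rceil$ intervals of length at most $m$.

We show that one interval reveals little about $h$. Fix $j$. Let $\mathcal G$ be generated by the noise before $I_j$ and by the observations $t_lh+\xi^l$, $l\in I_j$. Put $\hat h=\mathbf E(h\mid\mathcal G)$ and $\kappa_i=a_i^2\sum_{l\in I_j}t_l^2\le ma_i^2$. By Bayes' formula,
$$\langle\hat h,f_i\rangle=a_i\tanh(\kappa_i\chi_i+\sqrt{\kappa_i}\,g_i),$$
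where $g_i$ is standard Gaussian and independent of $\chi_i$. Since $\tanh$ is odd and 1-Lipschitz,
$$\mathbf E\langle\hat h,f_i\rangle^2=\mathbf E\big[a_i\chi_i\langle\hat h,f_i\rangle\big]=a_i^2\,\mathbf E\tanh(\kappa_i+\sqrt{\kappa_i}\,g_i)\le ma_i^4.$$
In particular, $\|\hat h\|\le\sqrt m\,ab\le b/50$.

Let $l\in I_j$. The state $x^l(u_j)=y^l+\Delta^l$ is $\mathcal G$-measurable, and $\mathbf E\langle h,y^l\rangle=0$. By (9), $|\Delta^l|\le bs_j$, where $s_j=1-\prod_{r\in I_j}(1-\sigma_r)$. Therefore
$$
\begin{aligned}
\mathbf E\langle h,\Delta^l\rangle&=\mathbf E\langle\hat h,y^l\rangle+\mathbf E\langle\hat h,\Delta^l\rangle\\
&\le\sqrt m\sum_i a_i^2\|\langle f_i,y^l\rangle\|+\frac{b^2s_j}{50}\le\sqrt m\,bv_l+\frac{b^2s_j}{50}.
\end{aligned}
$$
The numbers $\mu_j=\sum_{l\in I_j}\lambda_l=\pi_{r_jK}s_j$ have sum at most one. Inserting the last estimate in (11), and then using (16), we obtain
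$$
\begin{aligned}
\|x^K(u)-y^K\|&\le\sum_j\Big(2\sqrt m\,b\sum_{l\in I_j}\lambda_lv_l+\frac{b^2\mu_j^2}{25}\Big)^{1/2}\\
&\le b\Big(\frac{2J\sqrt m\,\varepsilon}{\sqrt n}\Big)^{1/2}+\frac b5.
\end{aligned}\tag{18}
$$
Finally, $1/(71a)\le\sqrt m\le1/(50a)$, so
$$J\sqrt m\le\frac K{\sqrt m}+\sqrt m\le\frac b{\delta\sqrt m}+2\sqrt m\le\frac{71ab}\delta+\frac1{25a}.$$
Since $a\ge b/\sqrt n$ and $ab^2\le\delta\sqrt n/100$,
$$\frac{2J\sqrt m\,\varepsilon}{\sqrt n}\le\frac{71ab^2}{5\delta\sqrt n}+\frac b{125a\sqrt n}\le0.142+0.008<0.16.$$
The right side of (18) is thus less than $0.6\,b$, which contradicts (17). $\square$

## References

[1] Bauschke H.H. and Combettes P.L. (2017), *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer.

[2] Bennett C.H., Bernstein E., Brassard G. and Vazirani U. (1997), Strengths and weaknesses of quantum computing, *SIAM J. Comput.*, Vol. 26, pp. 1510–1523.

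[3] Boucheron S., Lugosi G. and Massart P. (2013), *Concentration Inequalities*, Oxford University Press.

[4] Castillo I., Schmidt-Hieber J. and van der Vaart A. (2015), Bayesian linear regression with sparse priors, *Ann. Statist.*, Vol. 43, pp. 1986–2018.

[5] Celentano M. and Montanari A. (2022), Fundamental barriers to high-dimensional regression with convex penalties, *Ann. Statist.*, Vol. 50, pp. 170–196.

[6] Cutler J., Drusvyatskiy D. and Harchaoui Z. (2023), Stochastic optimization under distributional drift, *J. Mach. Learn. Res.*, Vol. 24.

[7] Donoho D.L. and Johnstone I.M. (1994), Minimax risk over $\ell_p$-balls for $\ell_q$-error, *Probab. Theory Related Fields*, Vol. 99, pp. 277–303.

[8] Donoho D.L., Liu R.C. and MacGibbon B. (1990), Minimax risk over hyperrectangles, and implications, *Ann. Statist.*, Vol. 18, pp. 1416–1437.

[9] Duchi J. and Singer Y. (2009), Efficient online and batch learning using forward backward splitting, *J. Mach. Learn. Res.*, Vol. 10, pp. 2899–2934.

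[10] Ermoliev Yu.M. and Norkin V.I. (1998), Monte Carlo Optimization and Path Dependent Nonstationary Laws of Large Numbers, Interim Report IR-98-009, IIASA, Laxenburg.

[11] Khodadadian S. (2026), Stochastic tracking of drifting affine fixed points, arXiv:2610.25699.

[12] Levy D. and Duchi J.C. (2019), Necessary and sufficient geometries for gradient methods, arXiv:1909.10455 (expanded with C. Cheng as *Geometry, computation, and optimality in stochastic optimization*).

[13] Xiao L. (2010), Dual averaging methods for regularized stochastic learning and online optimization, *J. Mach. Learn. Res.*, Vol. 11, pp. 2543–2596.
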